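# The $M/M_D/c$ queue in heavy traffic: An Erlang C formula and a fourth-root threshold for dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erlang's C formula gives the delay probability of a queue with identical independent exponential servers. When the servers are coupled by Marshall–Olkin shocks, this probability depends on $2^c-1$ shock rates. We approximate it by a one-dimensional integral involving only the arrival rate, the total rate of shocks of each size, and a weighted mean of the service rates. Under uniform assignment to idle servers, the error is at most $32h^2(1-\rho)$ for every $c$ and every shock structure, where $\rho$ is the load and $h$ is the ratio of the largest to the smallest marginal service rate. The analysis also identifies the scale that replaces $\sqrt c$ in safety staffing and gives explicit many-server limits. We then determine the order of dependence that matters as $c\to\infty$ and $\rho\to1$, with bounded $h$ and uniform assignment. The $m$-variate residual-service laws determine the waiting-time distribution asymptotically if $m/c^{1/4}\to\infty$, and need not do so if $m=O(c^{1/4})$. For $m=o(c^{1/4})$, two homogeneous systems with identical $m$-variate laws can have delay probabilities tending to $0$ and $1$.

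## 1 Introduction

Capacity planning for the $M/M/c$ queue rests on two results. Erlang's C formula gives the probability of delay. The theorem of Halfin and Whitt [9] shows that spare capacity of order $\sqrt c$ keeps this probability away from both zero and one. Both assume independent servers. This leads to two questions: what replaces these results when the servers are dependent, and how much of the dependence must be known to predict delay?

We study these questions for the $M/M_D/c$ queue of Bu, Thapa and Zhao [4], which extends the two-server model of [15]. Each subset of servers has a Poisson shock process that completes the services in that subset. It is shown in [4] that every Markovian labelled completion mechanism consistent under restriction has this form. That paper also proves that the wait of a delayed customer is exponential. The probability of delay is obtained there from a linear system with $2^c-1$ unknowns, or from a recursion in the homogeneous case. A three-server comparison shows that bivariate laws do not determine waiting times, although the reported differences are small. Many-server limits are left for further work.

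For independent heterogeneous servers, Atar [2] and Büke and Qin [5] obtained diffusion limits. The weighted mean service rate used below is the coefficient that appears in those limits under longest-idle and random routing. Braverman, Dai and Feng [3] proved diffusion error bounds for $M/M/c$ that are uniform in the parameters. Pang and Whitt [13] studied dependence among successive service times in a Gaussian regime, where it acts through a variance. Economou and Kapodistria [7] analyzed a queue with synchronized binomial completions. Many-server limits with jumps arise from heavy-tailed or batch arrivals and from service interruptions [1, 6, 11]. In the present model the jumps are completions, so their sizes depend on which servers are idle.

Our analysis uses stationary generator identities with exponential test functions, a standard technique; see [3, 10]. The main additional step is an estimate of the composition of the idle set that is uniform over all shock structures. The contributions are as follows. Here $\rho$ is the load and $h$ is the ratio of the extreme marginal service rates.

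1. *An Erlang C formula with a dimension-free error bound.* Under uniform assignment, an explicit integral $\mathcal C$ is within $32h^2(1-\rho)$ of the delay probability. No symmetry, sparsity, or moment condition is imposed on the shocks. For homogeneous servers, $\mathcal C$ is an upper bound with error at most $4(1-\rho)$, and it is exact for $M/M/c$.

2. *The scale of spare capacity and many-server limits.* For every fixed idle-set assignment rule, one scalar equation gives the required spare capacity, up to factors depending only on $h$ and the delay target. For uniform assignment, bounded $h$, and $\rho\to1$, we obtain explicit limiting delay probabilities, including Gaussian and stable cases.

3. *A fourth-root threshold.* In the same heavy-traffic setting, the joint laws of groups of $m$ servers determine the waiting-time distribution asymptotically when $m/c^{1/4}\to\infty$. This fails for $m=O(c^{1/4})$, even under square-root staffing. For $m=o(c^{1/4})$, these laws cannot distinguish a system in which almost nobody waits from one in which almost everybody waits.

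The third result is related in spirit to the inadequacy of two service-time moments for $M/G/K$ [8]. Its use of Chebyshev polynomials parallels the approximate inclusion–exclusion theorem of Linial and Nisan [12].

Section 2 describes the model. Section 3 derives the formula and its error bounds. Section 4 treats spare capacity and many-server limits, and Section 5 proves the threshold theorem. A polynomial approximation lemma is proved in the appendix.

## 2 Model description and preliminary results

### 2.1 The shock system

Let $\mathcal I=\{1,\ldots,c\}$. Customers arrive in a Poisson stream of rate $\lambda$ and are served in FCFS order, without preemption or unforced idleness. Each nonempty $A\subseteq\mathcal I$ has an independent Poisson shock process of rate $\mu_A\ge0$. A type-$A$ shock completes the services at all busy servers in $A$, and waiting customers then enter service one at a time.

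A customer facing the idle set $E$ selects $i\in E$ with a fixed probability $p_i(E)$. An *assignment rule* always means such a family of probabilities. *Uniform assignment* is the rule $p_i(E)=1/|E|$. The servers are *homogeneous* if $\mu_A$ depends only on $|A|$. In that case the law of the customer count does not depend on the rule.

Write
$$
\nu_i=\sum_{A\ni i}\mu_A,\qquad R_k=\sum_{|A|=k}\mu_A,\qquad \Theta=\sum_i\nu_i=\sum_k kR_k .
$$
We assume throughout that every $\nu_i>0$ and that $0<\lambda<\Theta$. Put
$$
\rho=\frac\lambda\Theta,\qquad \beta=\Theta-\lambda,\qquad h=\frac{\nu_{\max}}{\nu_{\min}},\qquad \bar\gamma=\frac1\Theta\sum_i\nu_i^2 .
$$
Thus $\beta$ is the spare capacity, and $\nu_{\min}\le\bar\gamma\le\nu_{\max}$. For a vector $v$ and $S\subseteq\mathcal I$, let $v(S)=\sum_{i\in S}v_i$.

**Stationary quantities.** Let $X$ be the stationary customer count, $E$ the idle set, $I=|E|$, and $W_q$ the waiting time. The delay probability is $P=\mathbb P(X\ge c)$.

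We use the following results of [4, Lemma 3.1 and Theorems 3.4 and 6.1]. For every assignment rule there is a unique stationary distribution, and
$$
\mathbb P(X=c+n)=P(1-r)r^n\quad(n\ge0),\qquad \mathbb P(W_q>t)=Pe^{-\vartheta t}\quad(t\ge0). \tag{2.1}
$$
Here $r\in(0,1)$ is the unique solution of $\lambda=\sum_kR_k\sum_{j=1}^kr^j$, and $\vartheta=\lambda(1-r)/r$. An approximation of $P$ therefore approximates the whole law of $W_q$, with the same error in total variation.

The generator $Q$ has bounded rates. Fubini's theorem consequently gives $\mathbb E[Qf]=0$ whenever $\mathbb E|f|<\infty$.

### 2.2 A transform of the shock-size rates

For $x\ge0$, we always write $z=(1+x)^{-1}$. Define
$$
\Delta(x)=\sum_{k=1}^cR_k\sum_{j=1}^k(1-z^j)=\Theta-\frac1x\sum_{k=1}^cR_k(1-z^k), \tag{2.2}
$$
where the second expression applies for $x>0$. The function $\Delta$ is smooth, concave, and strictly increasing from $0$ to $\Theta$. Let $x_0$ solve $\Delta(x_0)=\beta$. Then
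$$
r=\frac1{1+x_0},\qquad \vartheta=\lambda x_0 .
$$

**Lemma 2.1.** *For $x>0$,*
$$
\sum_kR_k\,k(1-z^{k+1})\le2\Delta(x), \tag{2.3}
$$
$$
\Delta'(x)=\sum_kR_k\sum_{j=1}^kjz^{j+1}\ge z\,[\Theta-\Delta(x)], \tag{2.4}
$$
$$
\frac14\sum_kkR_k\min(1,kx)\le\Delta(x)\le\sum_kkR_k\min(1,kx). \tag{2.5}
$$
*The function $V(x)=x^2\Delta'(x)$ is increasing and satisfies*
$$
V(x)\ge\frac1{16}\sum_kR_k\min(1,k^2x^2). \tag{2.6}
$$
*For $a\ge1$,*
$$
1\le\frac{V(ax)}{V(x)}\le a^2,\qquad \Bigl(1-\frac1a\Bigr)x\Delta'(x)\le\Delta(ax)-\Delta(x)\le(a-1)x\Delta'(x). \tag{2.7}
$$

*Proof.* Summing $1-z^{k+1}\le(1-z^j)+(1-z^{k+1-j})$ over $1\le j\le k$ gives (2.3). Differentiation gives (2.4). For $j\le k$,
$$
\frac j{2k}\min(1,kx)\le\frac{jx}{1+jx}\le1-z^j\le\min(1,kx),
$$
which gives (2.5).

The second expression in (2.2) yields
$$
V(x)=\sum_kR_k(1-z^k-kxz^{k+1})=\sum_kR_k\int_0^x\frac{k(k+1)y}{(1+y)^{k+2}}\,dy .
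$$
Hence $V$ is increasing. Since $(1+y)^{k+2}\le8$ for $y\le1/k$, we obtain (2.6). Finally, (2.7) follows because $V$ increases and $\Delta'(x)=V(x)/x^2$ decreases. ∎

## 3 An Erlang C formula for dependent servers

### 3.1 The formula

For a parameter $\gamma>0$, put
$$
M(x)=\exp\Bigl\{\frac1\gamma\int_0^x[\beta-\Delta(y)]\,dy\Bigr\},\qquad g(x)=x_0\,\frac{\Delta(x)-\beta}{x-x_0},
$$
with $g$ extended continuously at $x_0$. Define
$$
\boxed{\ \mathcal C_\gamma=\Bigl[1+\frac1\gamma\int_0^\infty g(x)M(x)\,dx\Bigr]^{-1},\qquad \mathcal C=\mathcal C_{\bar\gamma}.\ } \tag{3.1}
$$
The quantity $\mathcal C$ depends only on $\lambda$, $R_1,\ldots,R_c$, and $\bar\gamma$.

By concavity, $g$ is positive and decreasing, with $g(0)=\beta$. The function $M$ increases on $[0,x_0]$ and then decreases to zero exponentially. Set
$$
H=\log M(x_0)=\max_{x\ge0}\frac1\gamma\int_0^x[\beta-\Delta(y)]\,dy .
$$

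It is convenient to normalize the root. Let
$$
q(u)=\frac{x_0}\gamma[\Delta(x_0u)-\beta],\qquad \sigma(u)=\frac{q(u)}{u-1}.
$$
Then $q(1)=0$, the function $\sigma$ is positive and decreasing, and
$$
\frac1{\mathcal C_\gamma}=1+\int_0^\infty\sigma(u)\exp\Bigl\{-\int_0^uq\Bigr\}du,\qquad H=\int_0^1(1-u)\sigma(u)\,du . \tag{3.2}
$$

**Lemma 3.1.** *We have $\sigma(1)\le2H$ and*
$$
\frac{e^{-H}}{(1+2\sqrt H)^2}\le\mathcal C_\gamma\le e^{-H}. \tag{3.3}
$$

*Proof.* On $(0,1)$ we have $\sigma\ge-q$. This interval therefore contributes at least $e^H-1$ to the first integral in (3.2), proving the upper bound.

Both $1-u$ and $\sigma(u)$ decrease, so Chebyshev's integral inequality gives $2H\ge\int_0^1\sigma\ge\sigma(1)$. Thus $(0,1)$ contributes at most $2He^H$. For $u>1$, we have $\int_1^uq\ge\sigma(u)(u-1)^2/2$, and the integrand is at most
$$
e^H\sigma(u)e^{-\sigma(u)(u-1)^2/2}\le e^H\min\{2H,(u-1)^{-2}\}.
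$$
Its integral over $(1,\infty)$ is at most $2\sqrt{2H}\,e^H$. Hence
$$
1/\mathcal C_\gamma\le1+e^H(2H+2\sqrt{2H})\le e^H(1+2\sqrt H)^2. \qquad ∎
$$

### 3.2 An exact representation of the error

When the idle set is $E$, a type-$A$ shock completes $k_A=|A\setminus E|$ services. Define
$$
d_x(E)=\sum_A\mu_A\sum_{j=k_A}^{|A|-1}z^j,\qquad v_i^x=\sum_{A\ni i}\mu_Az^{|A|-1}.
$$
The inner sum in $d_x(E)$ has $|A\cap E|$ terms, each lying between $z^{|A|-1}$ and $1$. Together with (2.3), this gives
$$
v^x(E)\le d_x(E)\le\nu(E),\qquad \sum_i(\nu_i-v_i^x)\le2\Delta(x). \tag{3.4}
$$
Let $F(x)=\mathbb E[z^I;I\ge1]$. Then $F(0)=1-P$ and $-F'(x)=\mathbb E[Iz^{I+1}]$.

**Proposition 3.1 (Error representation).** *For every assignment rule and every $x\ge0$,*
$$
[\Delta(x)-\beta]F(x)+\mathbb E[z^{I+1}d_x(E)]=Pg(x). \tag{3.5}
$$
*In particular,*
$$
\mathbb E\,\nu(E)=\beta,\qquad \Delta(x)F(x)\le\beta. \tag{3.6}
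$$
*For every $\gamma>0$,*
$$
1-\frac P{\mathcal C_\gamma}=\frac1\gamma\int_0^\infty M(x)\eta(x)\,dx,\qquad \eta(x)=\mathbb E\bigl[z^{I+1}\{\gamma I-d_x(E)\}\bigr]. \tag{3.7}
$$

*Proof.* Take $0<x<x_0$ and $f=(1+x)^{X-c}$. By (2.1), $f$ is integrable, with $\mathbb E[f;X\ge c]=Px_0/(x_0-x)$. Since $1-z^k=x\sum_{j=1}^kz^j$,
$$
Qf=xf\Bigl[\lambda-\sum_A\mu_A\sum_{j=1}^{k_A}z^j\Bigr]=xf\,[\Delta(x)-\beta+z\,d_x(E)].
$$
Here $d_x(\emptyset)=0$, and $f=z^I$ when $I\ge1$. Thus $\mathbb E[Qf]=0$ gives (3.5) on $(0,x_0)$. Both sides are rational functions of $x$ that are continuous on $[0,\infty)$, so the identity holds throughout that interval.

Setting $x=0$ gives the first assertion of (3.6). Dropping the nonnegative expectation in (3.5) gives $\Delta F\le Pg+\beta F\le\beta$.

Finally, (3.5) can be written as
$$
-\gamma(MF)'=M(Pg+\eta). \tag{3.8}
$$
Integration gives $1-P=P(\mathcal C_\gamma^{-1}-1)+\gamma^{-1}\int_0^\infty M\eta$, which is (3.7). ∎

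### 3.3 The idle set under uniform assignment

In this subsection take $\gamma=\bar\gamma$ and put $w=\mathcal CM$. Lemma 3.1 gives $0<w\le1$. From the definition of $M$ and from (3.6),
$$
\int_0^\infty w\,(\Delta-\beta)^+dx=\bar\gamma\,w(x_0)\le\bar\gamma,\qquad \bar\gamma\,\mathbb EI\le h\beta. \tag{3.9}
$$
Now use $\Delta\le\beta+(\Delta-\beta)^+$, $\int_0^\infty(-F')\le1$, and $-F'\le\mathbb EI$ to obtain
$$
\int_0^\infty w\,\Delta\,(-F')\,dx\le2h\beta. \tag{3.10}
$$
Integration by parts has no boundary terms, since $\Delta(0)=0$ and $wF\to0$ at infinity. With (3.6), it gives
$$
\int_0^\infty wF\Delta'\,dx\le\int_0^\infty w\Delta(-F')\,dx+\int_{x_0}^\infty\Delta F\,(-w')\,dx\le3h\beta. \tag{3.11}
$$

The next lemma shows that, in the averaged sense needed in (3.7), server $i$ appears in the idle set in proportion to $\nu_i$. This holds however the shocks overlap.

**Lemma 3.2 (Composition of the idle set).** *Assume uniform assignment, and let*
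$$
\varepsilon(x)=\sup\Bigl\{\bigl|\mathbb E[z^{I+1}a(E)]\bigr|:\ a\in[-1,1]^c,\ \sum_i\nu_ia_i=0\Bigr\}.
$$
*Then $\int_0^\infty w(x)\varepsilon(x)\,dx\le27h\beta/\lambda$.*

*Proof.* Fix $x$ and an admissible $a$, and consider the bounded function
$$
f=(I+1)z^{I+2}a(E).
$$

*States with idle servers.* An arrival removes a uniformly chosen element of $E$. The mean value of $f$ afterwards is $(I-1)z^{I+1}a(E)$. Arrivals therefore contribute
$$
\lambda a(E)\bigl[(I+1)xz^{I+2}-2z^{I+1}\bigr]
$$
to $Qf$. After a type-$A$ shock, the value of $f$ is
$$
(I+1+k_A)z^{I+2+k_A}[a(E)+a(A\setminus E)].
$$
Expanding, we find
$$
Qf=-\lambda z^{I+1}a(E)+J_1+J_2+J_3+J_4, \tag{3.12}
$$
where
$$
\begin{aligned}
J_1&=(I+1)xz^{I+2}a(E)\Bigl[\lambda-\sum_A\mu_A\sum_{j=1}^{k_A}z^j\Bigr],\\
J_2&=z^{I+1}a(E)\Bigl[\sum_A\mu_Ak_Az^{k_A+1}-\lambda\Bigr],\\
J_3&=(I+1)z^{I+2}\Bigl[\sum_A\mu_Az^{k_A}a(A\setminus E)\Bigr],\\
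J_4&=z^{I+2}\sum_A\mu_Ak_Az^{k_A}a(A\setminus E).
\end{aligned}
$$
Observe that
$$
\sum_A\mu_Ak_A=\lambda+\beta-\nu(E),\qquad \sum_A\mu_Aa(A\setminus E)=-\sum_{i\in E}\nu_ia_i .
$$
The second identity uses $\sum_i\nu_ia_i=0$. By (2.2) and (2.3), replacing the powers of $z$ by $1$ changes each bracket in $J_1,J_2,J_3$ by at most $2\Delta(x)$. Each bracket is therefore bounded in absolute value by
$$
\Omega=\beta+\nu(E)+2\Delta(x).
$$
As $|a(E)|\le I$, it follows that $|J_1|+|J_2|+|J_3|\le K_I(x)\Omega$, where
$$
K_I(x)=I(I+1)xz^{I+2}+Iz^{I+1}+(I+1)z^{I+2}.
$$
For $I\ge1$, each of these three terms is a probability density in $x$ on $(0,\infty)$. Moreover, $K_I(x)\le4I$.

For the last term, $k_A^2z^{k_A}\le2\sum_{j=1}^{|A|}jz^j$ and (2.4) give $|J_4|\le2z^I\Delta'(x)$.

*Fully busy states.* Here $f=0$, and a type-$A$ shock leaves $n_A=(|A|-X+c)^+$ servers idle. Hence $\mathbb E[|Qf|;I=0]\le J_0(x)$, where
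$$
J_0(x)=\mathbb E\Bigl[\sum_A\mu_An_A(n_A+1)z^{n_A+2};\,I=0\Bigr].
$$
The generator applied to the idle count equals $\sum_A\mu_An_A$ on $\{I=0\}$ and $\beta-\nu(E)$ on $\{I\ge1\}$. Stationarity and (3.6) therefore give
$$
\int_0^\infty J_0(x)\,dx=\mathbb E\Bigl[\sum_A\mu_An_A;\,I=0\Bigr]=P\beta .
$$

*Integration.* Taking expectations in (3.12) and using $\mathbb E[Qf]=0$ yields
$$
\lambda\varepsilon(x)\le\mathbb E[K_I(x)\Omega;\,I\ge1]+2F(x)\Delta'(x)+J_0(x).
$$
Since $\Omega\le3\beta+\nu(E)+2(\Delta-\beta)^+$, equations (3.6) and (3.9) give
$$
\int_0^\infty w\,\mathbb E[K_I\Omega;\,I\ge1]\,dx\le3(3\beta+\beta)+8\bar\gamma\,\mathbb EI\le20h\beta .
$$
By (3.11), the second term contributes at most $6h\beta$. The third contributes at most $\beta$. ∎

### 3.4 Error bounds

**Theorem 3.1 (Erlang C formula for dependent servers).** *The following statements hold for every $c$ and every stable $M/M_D/c$ queue.*

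*(a) Under uniform assignment,*
$$
|P-\mathcal C|\le32h^2(1-\rho).
$$

*(b) Under every assignment rule, $P\le\mathcal C_{\nu_{\max}}$.*

*(c) For homogeneous servers and every assignment rule,*
$$
0\le\mathcal C-P\le2(1-\rho)\,\mathcal C\Bigl(2+\log\frac1{\mathcal C}\Bigr)\le4(1-\rho).
$$
*If the servers are also independent, then $P=\mathcal C$.*

*Proof.* (a) For $v\in[0,\nu_{\max}]^c$, put $\bar v=\Theta^{-1}\sum_i\nu_iv_i$. The vector with entries $(v_i-\bar v)/\nu_{\max}$ is admissible in Lemma 3.2. Hence
$$
\bigl|\mathbb E[z^{I+1}\{v(E)-\bar vI\}]\bigr|\le\nu_{\max}\varepsilon(x).
$$
For $v=\nu$ we have $\bar v=\bar\gamma$. For $v=v^x$, (3.4) gives $0\le\bar\gamma-\bar v\le2\nu_{\max}\Delta(x)/\Theta$. Applying these two choices to the bounds on $d_x(E)$ in (3.4), we obtain
$$
-\nu_{\max}\varepsilon(x)\le\eta(x)\le\nu_{\max}\varepsilon(x)+\frac{2\nu_{\max}}\Theta\Delta(x)\,[-F'(x)].
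$$
Now (3.7), (3.10), and Lemma 3.2 give
$$
|\mathcal C-P|\le\frac{\nu_{\max}}{\bar\gamma}\Bigl(\frac{27h\beta}\lambda+\frac{4h\beta}\Theta\Bigr)\le31h^2\,\frac{1-\rho}\rho .
$$
This proves (a) for $\rho\ge31/32$. For smaller $\rho$, the asserted bound exceeds one.

(b) For $\gamma=\nu_{\max}$, (3.4) gives $\eta\ge0$. Apply (3.7).

(c) Every $\nu_i$ equals $\bar\gamma=\Theta/c$, and $v_i^x$ does not depend on $i$. Thus (3.4) gives $0\le\eta\le(2\Delta/c)(-F')$, and
$$
0\le1-\frac P{\mathcal C}\le\frac2\Theta\int_0^\infty M\,[\beta+(\Delta-\beta)^+]\,(-F')\,dx. \tag{3.13}
$$
By (3.8), $MF$ decreases, so $MF\le1-P$. Consequently,
$$
\int_0^\infty M(-F')\,dx=F(0)+\int_0^\infty M'F\,dx\le1+\int_0^{x_0}\frac{M'}M\,dx=1+H.
$$
Conditional on $I\ge1$, the variables $I$ and $z^I$ have nonpositive covariance. Hence $-F'(x_0)\le F(x_0)\,\mathbb EI/(1-P)$. Since $-F'$ decreases,
$$
\int_{x_0}^\infty M(\Delta-\beta)(-F')\,dx\le\bar\gamma M(x_0)[-F'(x_0)]\le\bar\gamma\,\mathbb EI=\beta .
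$$
The right side of (3.13) is thus at most $2(1-\rho)(2+H)$. The stated bounds follow from $H\le\log(1/\mathcal C)$ and $y(2-\log y)\le2$ on $(0,1]$.

For independent homogeneous servers, $d_x(E)=\bar\gamma I$, so $\eta=0$. ∎

**Example 3.1 (Independent-service limit).** For $M/M/c$ with unit service rates, $\Delta(x)=cx/(1+x)$. Equation (3.1) becomes
$$
\frac1{\mathcal C}=1+(c-\lambda)\int_0^\infty e^{-\lambda x}(1+x)^{c-1}dx,
$$
a classical integral form of Erlang's C formula.

**Remark 3.1 (Order of the error).** The order $1-\rho$ cannot be improved for (3.1). Fix a homogeneous mechanism with a positive shared-shock rate. Then $\bar\gamma|E|-d_x(E)>0$ for every nonempty $E$ and every $x>0$. Since $1-P\ge\mathbb EI/c=1-\rho$, the ratio $\eta(x)/(1-\rho)$ is bounded below by a positive function that does not depend on $\lambda$. Also $M(x)\ge e^{-cx}$, and $\mathcal C\ge P\to1$ as $\rho\to1$. Equation (3.7) gives $\liminf_{\rho\to1}(\mathcal C-P)/(1-\rho)>0$.

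## 4 Spare capacity and many-server limits

### 4.1 The scale of spare capacity

Let $B$ be the unique positive solution of
$$
\Delta(\nu_{\max}/B)=B. \tag{4.1}
$$
It depends on neither the arrival rate nor the assignment rule.

**Theorem 4.1 (Spare capacity).** *For every stable $M/M_D/c$ queue and every assignment rule,*
$$
1-(1+h)\frac\beta B\ \le\ P\ \le\ \exp\Bigl\{\frac12-\frac{\beta^2}{2B^2}\Bigr\}.
$$
*Thus a delay target $P\le p$, where $0<p<1$, requires $\beta\ge(1-p)B/(1+h)$. It is met whenever $\beta\ge B\sqrt{1+2\log(1/p)}$.*

*Proof.* Put $x_*=\nu_{\max}/B$ and $t=\beta/B$. By (3.6),
$$
1-P=F(x_*)+\mathbb E[1-(1+x_*)^{-I}]\le\frac\beta{\Delta(x_*)}+x_*\mathbb EI\le(1+h)t .
$$
The upper bound is trivial for $t\le1$. For $t>1$, concavity gives $\Delta(x)\le B\max(1,x/x_*)$. With $\gamma=\nu_{\max}$, integration up to $tx_*$ gives
$$
H\ge\int_0^t[t-\max(1,u)]\,du=\frac{t^2-1}2 .
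$$
Apply Theorem 3.1(b) and Lemma 3.1. ∎

**Remark 4.1 (A truncated variance).** Suppose that every $\nu_i=1$. Then (2.5) gives
$$
1\le\sum_kR_k\min\Bigl(\frac kB,\frac{k^2}{B^2}\Bigr)\le4 .
$$
Shocks smaller than $B$ act through their variance, while larger shocks act through their mean. In particular, $B=O(\sqrt c)$ exactly when $\sum_kR_k\min(k/\sqrt c,k^2/c)$ is bounded.

Let $s^2=\sum_kk^2R_k$. Since $k\le c$ and $B\le c$, the same display gives $s^2/(4c)\le B\le s$. Hence $B=o(c)$ exactly when $s=o(c)$. The bivariate laws determine $s$, so they determine whether the required spare capacity is a vanishing fraction of the total.

### 4.2 Limiting delay probabilities

We suppress the index when considering a sequence of systems.

**Theorem 4.2 (Many-server limits).** *Consider a sequence with uniform assignment, bounded $h$, and $\rho\to1$. Suppose that for some scales $b>0$,*
$$
\frac\beta{\bar\gamma b}\to t\in(0,\infty),\qquad \frac{\Delta(u/b)}{\bar\gamma b}\to D(u)<\infty\quad\text{for every }u>0. \tag{4.2}
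$$
*If $t<D(0+)$, then $P\to1$. If $t>D(\infty)$, then $P\to0$. If $D(0+)<t<D(\infty)$, then $D(u_0)=t$ has a unique solution, $b\vartheta/\lambda\to u_0$, and*
$$
P\to\Bigl[1+\int_0^\infty u_0\,\frac{D(u)-t}{u-u_0}\exp\Bigl\{\int_0^u[t-D(y)]\,dy\Bigr\}du\Bigr]^{-1}. \tag{4.3}
$$

*Proof.* By Theorem 3.1(a), it suffices to consider $\mathcal C$. Denote the two ratios in (4.2) by $t_n$ and $D_n(u)$, and put $u_n=bx_0$. Substituting $x=u/b$ in (3.1) gives the expression in (4.3) with $(t_n,D_n,u_n)$ in place of $(t,D,u_0)$.

If $t<D(0+)$, then $u_n\to0$ and $H\le t_nu_n\to0$. If $t>D(\infty)$, then $\liminf H\ge U[t-D(\infty)]$ for every $U$. Lemma 3.1 settles both cases.

In the remaining case, the concave nondecreasing function $D$ is strictly increasing wherever it is below $D(\infty)$. Hence $u_0$ is unique and $u_n\to u_0$. The factor preceding the exponential is at most $t_n$. Since $D(2u_0)>t$, the exponential is eventually bounded by $Ke^{-\kappa u}$ for fixed $K,\kappa>0$. Dominated convergence gives (4.3). ∎

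The convergence of the transform in (4.2) can always be arranged along a subsequence. Indeed, for $b=B/\bar\gamma$ the functions $D_n$ are increasing and bounded by $\max(1,u)$, so Helly's selection theorem applies.

**Example 4.1 (Gaussian and stable cases).** Take $\nu_i=1$, uniform assignment, $c\to\infty$, and $\beta\sim tb$.

First let $b^2=\frac12\sum_kk(k+1)R_k$, and suppose that $\sum_{k>\delta b}k^2R_k=o(b^2)$ for every $\delta>0$. Then $b=o(c)$, and $jx/(1+jx)\le1-z^j\le jx$ gives $D(u)=u$. Formula (4.3) reduces to the Halfin–Whitt function $[1+t\Phi(t)/\phi(t)]^{-1}$, where $\Phi$ and $\phi$ are the standard normal distribution and density functions.

Next let $R_k$ be proportional to $k^{-1-\alpha}$ for $1\le k\le c$, where $1<\alpha<2$. Take $b^\alpha=c\,\Gamma(-\alpha)/\zeta(\alpha)$. Since
$$
x\Delta(x)=\sum_kR_k(kx-1+z^k),\qquad \int_0^\infty(y-1+e^{-y})y^{-1-\alpha}dy=\Gamma(-\alpha),
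$$
a Riemann-sum limit gives $D(u)=u^{\alpha-1}$. Spare capacity is then of order $c^{1/\alpha}$, and (4.3) applies for every $t>0$.

## 5 Dependence with matched $m$-variate residual-service laws

Call two systems *$m$-matched* if they have the same $c$ and $\lambda$, and every set of at most $m$ servers has the same joint residual-service law in both. Quantities for the second system carry a tilde.

The residual-service law of a set $S$ is Marshall–Olkin, with uniquely determined rates $\sum_{A\cap S=S'}\mu_A$ for $\emptyset\ne S'\subseteq S$ [4, Lemma 2.1 and Theorem 2.1]. By inclusion–exclusion, the laws of order at most $m$ agree exactly when the numbers $\sum_{A\supseteq S}\mu_A$ agree for $1\le|S|\le m$. Summing these numbers over $|S|=j$ gives $\sum_k\binom kjR_k$. Hence $m$-matched systems satisfy
$$
\sum_kk^jR_k=\sum_kk^j\widetilde R_k,\qquad 1\le j\le m. \tag{5.1}
$$
For homogeneous systems with the same $c$ and $\lambda$, symmetry shows that (5.1) is also sufficient. Matched systems have the same $\nu_i$, and therefore the same $\Theta$, $\beta$, $h$, and $\bar\gamma$.

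The following lemma is proved in Appendix A.

**Lemma 5.1.** *For real $N\ge1$ and integer $m\ge2\sqrt N$, there is a polynomial $p$ of degree at most $m$ such that*
$$
|e^{-t}-p(t)|\le124\,\frac N{m^2}\min(1,t^2),\qquad 0\le t\le2N .
$$

**Theorem 5.1 (Fourth-root threshold).** *Let $c\to\infty$, and let $m=m(c)$ be integers with $1\le m\le c$.*

*(a) Suppose that $m/c^{1/4}\to\infty$. For every sequence of $m$-matched pairs with uniform assignment, bounded $h$, and $\rho\to1$, the total variation distance between the laws of $W_q$ and $\widetilde W_q$ tends to zero.*

*(b) Suppose that $m=O(c^{1/4})$. There are $m$-matched homogeneous pairs with $\nu_i=1$ and $c-\lambda$ of order $\sqrt c$ such that $\liminf(\widetilde P-P)>0$.*

*(c) Suppose that $m=o(c^{1/4})$. There are $m$-matched homogeneous pairs with $\nu_i=1$ and $\rho\to1$ such that $P\to0$ and $\widetilde P\to1$.*

*Proof of (a). Comparison of the transforms.* Fix $L\ge1$. For large $c$, Lemma 5.1 applies with $N=L\sqrt c$. Let $0<x\le L/\sqrt c$ and $s=\log(1+x)$. Then $z^k=e^{-sk}$ and $sk\le kx\le N$ for $k\le c$.

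The polynomial $k\mapsto1-p(sk)$ vanishes at zero. By (5.1), it has the same sum against $R_k$ as against $\widetilde R_k$. Equation (2.2) therefore gives
$$
x|\Delta(x)-\widetilde\Delta(x)|\le124\frac N{m^2}\sum_k(R_k+\widetilde R_k)\min(1,k^2x^2).
$$
By (2.6),
$$
|\Delta(x)-\widetilde\Delta(x)|\le\delta\,x[\Delta'(x)+\widetilde\Delta'(x)],\qquad \delta=\frac{1984L\sqrt c}{m^2}\to0. \tag{5.2}
$$
Put $a=1+\sqrt\delta$, which is at most $2$ for large $c$, and let $x\le L/(2\sqrt c)$. Apply (5.2) at $x$ and at $ax$, and use (2.7) and the monotonicity of the derivatives:
$$
\frac{a-1}a\,x\Delta'(x)\le(a-1)x\widetilde\Delta'(x)+3\delta x[\Delta'(x)+\widetilde\Delta'(x)].
$$
Thus $\Delta'/a\le\widetilde\Delta'+3\sqrt\delta(\Delta'+\widetilde\Delta')$. The same holds with the systems exchanged. Since $L$ is arbitrary,
$$
\sup_{0<x\le L/\sqrt c}\Bigl|\frac{\widetilde V(x)}{V(x)}-1\Bigr|\to0\qquad\text{for every fixed }L. \tag{5.3}
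$$

*Comparison of the roots.* It suffices to show that every subsequence has a further subsequence along which the distance tends to zero. If both $\mathcal C$ and $\widetilde{\mathcal C}$ tend to zero, this follows from Theorem 3.1(a). Otherwise, after passing to a subsequence and exchanging the systems if necessary, we may assume that $\mathcal C$ is bounded away from zero. By Lemma 3.1, $H$ is then bounded.

Integration by parts and (2.4) give
$$
H=\frac1{\bar\gamma}\int_0^{x_0}y\Delta'(y)\,dy\ge\frac\lambda{\bar\gamma}\int_0^{x_0}\frac{y\,dy}{1+y}\ge\frac{\rho c}h\,[x_0-\log(1+x_0)].
$$
Hence $x_0=O(c^{-1/2})$. By (5.2) and (5.3),
$$
\widetilde\Delta(x_0)=\beta+o\bigl(x_0\widetilde\Delta'(x_0)\bigr).
$$
For fixed $a>1$, (2.7) and concavity show that both $\widetilde\Delta(ax_0)-\widetilde\Delta(x_0)$ and $\widetilde\Delta(x_0)-\widetilde\Delta(x_0/a)$ are at least $(1-1/a)x_0\widetilde\Delta'(x_0)$. Thus $\widetilde x_0\in(x_0/a,ax_0)$ eventually. It follows that
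$$
\widetilde\vartheta/\vartheta=\widetilde x_0/x_0\to1. \tag{5.4}
$$

*Comparison of the integrals.* Fix $U>2$. Since $q'(u)=V(x_0u)/(\bar\gamma u^2)$, equations (2.7), (5.3), and (5.4) imply $\widetilde q'/q'\to1$ uniformly on $(0,U]$. Both $q$ and $\widetilde q$ vanish at $1$, so $\widetilde\sigma/\sigma\to1$ uniformly on that interval. By Lemma 3.1,
$$
\int_0^U|q|\le H+\frac12\sigma(1)(U-1)^2\le HU^2 .
$$
Consequently $\int_0^U|\widetilde q-q|\to0$. The truncated quantities
$$
\Lambda_U=1+\int_0^U\sigma(u)\exp\Bigl\{-\int_0^uq\Bigr\}du
$$
therefore satisfy $\widetilde\Lambda_U/\Lambda_U\to1$.

For either system, the bound $\sigma(u)\le q(u)/(U-1)$ on $[U,\infty)$ gives
$$
0\le\frac1{\mathcal C}-\Lambda_U\le\frac{e^H}{U-1}\le\frac1{(U-1)\,\mathcal C}.
$$
Letting first $c\to\infty$ and then $U\to\infty$ shows that $\widetilde{\mathcal C}/\mathcal C\to1$. Theorem 3.1(a) gives $\widetilde P-P\to0$. Together with (2.1) and (5.4), this proves (a). ∎

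*Proof of (b) and (c). A quadrature identity.* A difference of order $2m$ annihilates polynomials of smaller degree. Hence every polynomial $G$ of degree less than $m$ satisfies
$$
\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}G(4j^2)=0 .
$$
Apply this to $G(y)=[p(y)-p(1)]/(y-1)$, where $\deg p\le m$. Define
$$
\omega_j=\frac2{4j^2-1}\,\frac{\binom{2m}{m+j}}{\binom{2m}m}\quad(1\le j\le m),\qquad \omega_0=1-\sum_{j=1}^m(-1)^j\omega_j .
$$
With sums over $1\le j\le m$, the identity becomes
$$
p(0)+\sum_{j\text{ odd}}\omega_j\,p(4j^2)=\omega_0\,p(1)+\sum_{j\text{ even}}\omega_j\,p(4j^2). \tag{5.5}
$$
All weights are positive, because $\sum_{j=1}^m\omega_j<\sum_{j\ge1}2/(4j^2-1)=1$.

*Construction of the systems.* Choose an integer $\ell\ge1$ with $1+4m^2\ell\le c$ and a number $0<\tau<c/2$. We specify the capacities $kR_k$ at sizes $k>1$.

- The first system has capacity $\tau\omega_j$ at size $1+4j^2\ell$ for each odd $j\le m$.
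- The second has capacity $\tau\omega_0$ at size $1+\ell$, and capacity $\tau\omega_j$ at size $1+4j^2\ell$ for each even $j$ with $2\le j\le m$.

Let $S=\tau\sum_{j\text{ odd}}\omega_j\le\tau$ be the total in the first system. Taking $p\equiv1$ in (5.5) shows that the total in the second is $S+\tau$. Set $R_1=c-S$ and $\widetilde R_1=c'$, where $c'=c-S-\tau$. Divide each size rate equally among the subsets of that size.

Both systems are homogeneous, with $\nu_i=1$. By (5.5), the sum $\sum_kkR_k\,p((k-1)/\ell)$ is the same in both whenever $\deg p\le m$. Thus (5.1) holds. Give the systems the common spare capacity
$$
\beta=S+\frac\tau2+\xi,\qquad 0\le\xi<c'.
$$

*Bounds on the exponents.* In the first system, $\Delta(x)\le S+cx$. Therefore
$$
H\ge\frac{(\xi+\tau/2)^2}{2c}. \tag{5.6}
$$
In the second system, every shared shock has size $k>\ell$, so $1-z^k\le\sqrt{kx}\le k\sqrt{x/\ell}$. Equation (2.2) gives
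$$
\widetilde\Delta(x)\ge\frac{c'x}{1+x}+S+\tau-\frac{2\tau}{\sqrt{\ell x}} .
$$
Integrating and using $4\tau\sqrt{x/\ell}\le\tau x/2+8\tau/\ell$, we obtain
$$
\int_0^x[\beta-\widetilde\Delta(y)]\,dy\le\frac{8\tau}\ell+\xi x-c'[x-\log(1+x)].
$$
Maximization over $x$ yields
$$
\widetilde H\le\frac{8\tau}\ell-\xi-c'\log\Bigl(1-\frac\xi{c'}\Bigr). \tag{5.7}
$$

*Parameters for (c).* Take
$$
\ell=\Bigl\lfloor\frac{c-1}{4m^2}\Bigr\rfloor,\qquad \tau=(\ell\sqrt c)^{1/2},\qquad \xi=0 .
$$
Since $\ell/\sqrt c\to\infty$, we have $\tau/\sqrt c\to\infty$ and $\tau/\ell\to0$. Also $\tau\le c^{3/4}$, so the construction applies for large $c$ and $\rho\to1$. Equations (5.6) and (5.7) give $H\to\infty$ and $\widetilde H\to0$. Lemma 3.1 and Theorem 3.1(c) now give $P\to0$ and $\widetilde P\to1$.

*Parameters for (b).* Suppose that $m\le Kc^{1/4}$, and put $a=1/(5K^2)$. Take $\tau=\ell=\lfloor a\sqrt c\rfloor$ and $\xi=t\sqrt c$, with $t>0$ fixed. The construction applies for large $c$, and $\beta$ is of order $\sqrt c$. Equations (5.6) and (5.7) give
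$$
\liminf H\ge\frac{t^2+at}2,\qquad \limsup\widetilde H\le8+\frac{t^2}2 .
$$
By Lemma 3.1 and Theorem 3.1(c),
$$
\liminf(\widetilde P-P)\ge e^{-t^2/2}\Biggl[\frac{e^{-8}}{\bigl(1+2\sqrt{8+t^2/2}\bigr)^2}-e^{-at/2}\Biggr].
$$
This is positive when $t$ is sufficiently large. ∎

**Remark 5.1 (Origin of the exponent).** When the delay probability stays away from zero, $x_0$ is at most of order $c^{-1/2}$. Shock sizes range up to $c$. Predicting delay therefore involves approximating $e^{-t}$ on an interval of length of order $\sqrt c$, for which the degree in Lemma 5.1 must be large compared with $c^{1/4}$.

## 6 Conclusion

Under uniform assignment and bounded heterogeneity, the heavy-traffic waiting law of the $M/M_D/c$ queue depends on the service mechanism only through the shock-size rates and one weighted mean service rate. Formula (3.1) makes this reduction explicit, with an error of order $1-\rho$ uniformly in the number of servers and the shock structure. Equation (4.1) gives the scale of spare capacity under every fixed idle-set rule.

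The higher-order effect observed for three servers in [4] becomes as large as possible in many-server systems. No fixed order of marginal laws determines heavy-traffic delay, and the critical order is $c^{1/4}$.

For nonhomogeneous servers under nonuniform rules, we have obtained bounds on the delay probability but not its limit. Identifying that limit and an asymptotically optimal rule remains open, as does the order of dependence needed at a fixed load below one.

## Appendix A Proof of the polynomial approximation

We prove Lemma 5.1. The starting point is the classical Chebyshev expansion of the exponential; see [14] for the random-walk view of such expansions. We correct its truncation so that the error vanishes to second order at zero.

*Proof.* Let $Y$ be the difference of two independent Poisson variables of mean $N/2$. Then $\mathbb E\cos(Y\theta)=e^{-N(1-\cos\theta)}$. With $T_j$ denoting the Chebyshev polynomials,
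$$
e^{-t}=\mathbb E\,T_{|Y|}(1-t/N),\qquad 0\le t\le2N .
$$
The second, fourth, and sixth moments of $Y$ are $N$, $3N^2+N$, and $15N^3+15N^2+N$. Put
$$
\Psi(t)=\mathbb E\bigl[T_{|Y|}(1-t/N);\,|Y|>m\bigr].
$$
On $[-1,1]$ we have $|T_j^{(i)}|\le j^{2i}$ for $j\ge1$ and $i=0,1,2$. Thus, on $[0,2N]$,
$$
|\Psi^{(i)}(t)|\le\mathbb E\bigl[(Y^2/N)^i;\,|Y|>m\bigr]\le\frac N{m^2}\,\mathbb E(Y^2/N)^{i+1}\le\kappa,\qquad \kappa=\frac{31N}{m^2}.
$$

Let $j=\lceil\sqrt N\rceil$, so that $j\le2\sqrt N\le m$, and define
$$
G(t)=\frac N{j^2}\bigl[1-T_j(1-t/N)\bigr].
$$
Then $G(0)=0$ and $G'(0)=1$, while $|G|\le2$ and $|G''|\le4$ on $[0,2N]$.

The function $e^{-t}-\Psi(t)$ agrees on $[0,2N]$ with a polynomial of degree at most $m$. Hence so does
$$
p(t)=e^{-t}-\Psi(t)+\Psi(0)+\Psi'(0)G(t).
$$
The error $e^{-t}-p(t)$ is bounded in absolute value by $4\kappa$. Its value and first derivative vanish at zero, and its second derivative is bounded by $5\kappa$. Its absolute value is therefore at most $4\kappa\min(1,t^2)$. ∎
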